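# Convergence of adaptive discretization with smoothing for continuous set covering problems

Claude

*Autonomous unpublished manuscript*

### A short proof, with a correction to one error bound

**Abstract**

Krieg, Seidel, Schwientek and Küfer (2022) solve continuous set covering problems by combining adaptive discretization with either double or shifted entropic smoothing. We give one short, self-contained analysis of both variants, under the original hypotheses. Accumulation points of global, or uniformly local, minimizers of the approximating problems are global, or local, minimizers of the covering problem. For double smoothing this needs a descent condition on the constraint. If the iterates converge to a minimizer of order $p$ at which that condition holds and the objective is locally Lipschitz, their distance from it is at most a multiple of the $p$-th root of the sum of the smoothing and discretization errors. The original bound measures the smoothing error at the current iterate. We prove it in that form for shifted smoothing. For double smoothing we show by an example that this form is false, and prove the bound with the uniform smoothing error.

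**Keywords** Semi-infinite programming · Continuous set covering · Adaptive discretization · Entropic smoothing · Error bounds

## 1 Introduction

In a continuous set covering problem, $N$ sets depending on a parameter have to be adjusted so that they cover a prescribed set at the least cost. Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty and compact, and let $f:\mathbb R^n\to\mathbb R$ be continuous. The problem reads

$$
\mathrm{CSCP}:\qquad \min_{x\in X} f(x)\quad\text{s.t.}\quad Y\subseteq\bigcup_{i=1}^N P_i(x),
$$

where

$$
P_i(x)=\{y\in\mathbb R^m \mid g_{ij}(x,y)\le 0,\ j=1,\dots,p_i\}.
$$

Krieg et al. (2022) introduced this class as a model for product portfolio design. They take $Y$ infinite, the $P_i(x)$ compact and the $g_{ij}$ continuously differentiable. Here, continuity of the $g_{ij}$ suffices.

Their algorithm joins the adaptive discretization of Blankenship and Falk (1976) to a nested entropic smoothing of the kind used by Tsoukalas et al. (2009). It has two variants. Double smoothing overestimates the constraint function, and shifted smoothing underestimates it. Their main result consists of convergence (their Theorems 1 and 2) and an error bound (their Theorem 3). We are not aware of another proof of these theorems.

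The ideas underlying both their analysis and ours are classical. Feasibility of limit points is obtained by comparing two iterates at one discretization point, as in Blankenship and Falk (1976). Versions of this argument appear in Mutapcic and Boyd (2009), Seidel and Küfer (2020) and Bigi and Tomassini (2026). Optimality is obtained by approximating each competitor with feasible points of the approximating problems, as in the consistent approximations of Polak (1993). Still (2001) derived rates for discretization methods from a growth condition and a step along a descent direction of the constraint. Moving each of two minimizers into the feasible set of the other problem is the standard device in Hölder stability theory; see Klatte (1994) and Klatte and Kummer (2022).

Our contribution is a much shorter route from these ideas to all three theorems. If $\varphi(x)$ denotes the largest constraint value at $x$, we use the single map

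$$
R(x,\mu)=x+(\varphi(x)+\mu)^+\,w,
$$

which makes $x$ feasible with margin $\mu$. The margin needed is only the amount by which smoothing overestimates the constraint, so the shifted variant is the case $\mu=0$. This has three effects.

- The error bound becomes one chain of inequalities, valid for both variants and for active and inactive constraints. Krieg et al. treat these cases separately.
- Their intermediate problems, which are smoothed but not discretized, are not needed. Neither are the ordering of the corresponding feasible sets or the auxiliary minimizer in their rate proof.
- The required facts about smoothing follow from one identity, which replaces the calculations of their Appendix B.

We obtain their Theorems 1 and 2 and the first part of their Theorem 3 as stated. We also obtain the second part of Theorem 3 as stated for shifted smoothing. For double smoothing, that part is false as printed: the smoothing error is defined at the current iterate, but the proof applies it at other points. We prove the bound with the error taken uniformly over $X$. We also recover the printed form when at least one $P_i$ does not cover $Y$ by itself at the limit point and the ratio $|s_k|/t_k$ of the smoothing parameters is bounded.

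Section 2 sets up the approximating problems, and Sect. 3 contains the algorithm and the proofs. Section 4 gives the counterexample and is not used in Sect. 3. Section 5 concludes, and Appendix A proves the smoothing lemma.

## 2 The semi-infinite formulation

We write $a^+=\max\{a,0\}$ and use the Euclidean norm. Put

$$
G_i=\max_{1\le j\le p_i}g_{ij},\qquad g=\min_{1\le i\le N}G_i,\qquad \varphi(x)=\max_{y\in Y}g(x,y).
$$

The function $g$ is uniformly continuous on $X\times Y$, so $\varphi$ is continuous on $X$. A point $y$ is covered exactly when $g(x,y)\le0$. Hence CSCP is the semi-infinite program

$$
\mathrm{SIP}:\qquad \min f(x)\quad\text{s.t.}\quad x\in M:=\{x\in X\mid\varphi(x)\le0\}.
$$

### 2.1 Approximating problems

Let $s<0<t$ and $q=\max_i p_i$. The *double* and the *shifted entropic smoothing* of $g$ are

$$
g^{s,t}=\frac1s\ln\Bigg(\frac1N\sum_{i=1}^N\Big(\sum_{j=1}^{p_i}e^{t g_{ij}}\Big)^{s/t}\Bigg),
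\qquad
\tilde g^{s,t}=g^{s,t}-\operatorname{err}(s,t),
\tag{1}
$$

where

$$
\operatorname{err}(s,t)=\frac{\ln N}{|s|}+\frac{\ln q}{t}.
$$

**Lemma 1** *We have*

$$
g-\operatorname{err}(s,t)\ \le\ \tilde g^{s,t}\ \le\ g\ \le\ g^{s,t}\ \le\ g+\operatorname{err}(s,t).
$$

*Moreover, $\tilde g^{s,t}$ is nondecreasing in $|s|$ and in $t$.*

The proof is in Appendix A.

Given parameters $s_k<0<t_k$, let $g^k=g^{s_k,t_k}$ in the *double variant* and $g^k=\tilde g^{s_k,t_k}$ in the *shifted variant*. Write $\operatorname{err}(k)=\operatorname{err}(s_k,t_k)$. For a finite set $\dot Y_k\subseteq Y$, the $k$-th approximating problem is

$$
\mathrm{SIP}_k:\qquad \min f(x)\quad\text{s.t.}\quad x\in M_k:=\{x\in X\mid g^k(x,y)\le0\text{ for all }y\in\dot Y_k\}.
$$

### 2.2 Feasible sets

Define the one-sided smoothing error

$$
\sigma_k=\max_{X\times Y}\,(g^k-g)^+ .
$$

By Lemma 1, $\sigma_k=0$ in the shifted variant, and $\sigma_k=\max_{X\times Y}|g^k-g|\le\operatorname{err}(k)$ in the double variant. Since $g^k\le g+\sigma_k$ on $X\times Y$, both variants satisfy

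$$
\{x\in X\mid \varphi(x)\le-\sigma_k\}\subseteq M_k .
\tag{2}
$$

## 3 The adaptive discretization and smoothing algorithm

We number the iterates so that $x^k$ solves $\mathrm{SIP}_k$, as in the theorems of Krieg et al. (2022). All results concern infinite runs, so stopping criteria are omitted.

**Algorithm 1** Choose a finite set $\dot Y_0\subseteq Y$ and $s_0<0<t_0$. For $k=0,1,\dots$:

1. Compute a global or local solution $x^k$ of $\mathrm{SIP}_k$.
2. If the discretization update criterion is met, compute $y^k\in Y$ with $g(x^k,y^k)=\varphi(x^k)$ and set $\dot Y_{k+1}=\dot Y_k\cup\{y^k\}$. Otherwise set $\dot Y_{k+1}=\dot Y_k$.
3. Choose $s_{k+1}<0<t_{k+1}$.

The following requirements, taken from their Assumption 1, are in force throughout.

**Assumption 1**

1. The update in step 2 is carried out for all but finitely many $k$ with $\varphi(x^k)>0$.
2. The sequences $|s_k|$ and $t_k$ are nondecreasing and tend to infinity.

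In particular, $\operatorname{err}(k)\to0$ and $\sigma_k\to0$.

### 3.1 Convergence of the iterates

**Definition 1** (Polak 1993) The iterates are *uniform local minimizers* if there is $\rho\in(0,\infty]$ such that, for every $k$,

$$
f(x^k)\le f(z)\qquad\text{for all }z\in M_k\text{ with }\|z-x^k\|\le\rho .
\tag{3}
$$

Global solutions correspond to $\rho=\infty$.

**Lemma 2** *The iterates have an accumulation point, and every accumulation point lies in $M$.*

*Proof* Accumulation points exist because $X$ is compact. Let $x^k\to x^*$ along an infinite index set $K$, and suppose that $\varphi(x^*)>0$. For all large $k<l$ in $K$ we then have $\varphi(x^k)>0$, hence $y^k\in\dot Y_l$ and $g^l(x^l,y^k)\le0$. By Lemma 1,

$$
g(x^k,y^k)-g(x^l,y^k)\ \ge\ \varphi(x^k)-\operatorname{err}(l).
$$

As $k,l\to\infty$ in $K$, the left side tends to $0$ by uniform continuity. The right side tends to $\varphi(x^*)>0$, a contradiction. □

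The descent condition mentioned above is Assumption 3 of Krieg et al. It is a property of a point $\bar x\in M$ and is imposed only where stated.

**Assumption 2** If $\varphi(\bar x)=0$, there are $\varepsilon,\lambda_0,\beta>0$ and $v\in\mathbb R^n$ such that

$$
x+\lambda v\in X\qquad\text{and}\qquad\varphi(x+\lambda v)\le\varphi(x)-\beta\lambda
$$

whenever $x\in X$, $\|x-\bar x\|\le\varepsilon$ and $0\le\lambda\le\lambda_0$.

**Lemma 3** *Let $\bar x\in M$ satisfy Assumption 2. There are $w\in\mathbb R^n$ and $r>0$ such that, for all $x\in X$ with $\|x-\bar x\|\le r$ and all $\mu\in[0,r]$, the point*

$$
R(x,\mu)=x+(\varphi(x)+\mu)^+\,w
$$

*lies in $X$ and satisfies $\varphi(R(x,\mu))\le-\mu$.*

*Proof* If $\varphi(\bar x)<0$, take $w=0$ and, by continuity, $r$ so small that $\varphi(x)+\mu\le0$ for all such $x$ and $\mu$. If $\varphi(\bar x)=0$, take $w=v/\beta$ and $r\le\varepsilon$ so small that $\varphi(x)+\mu\le\beta\lambda_0$. Assumption 2 with $\lambda=(\varphi(x)+\mu)^+/\beta$ then gives $R(x,\mu)\in X$ and

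$$
\varphi(R(x,\mu))\le\varphi(x)-(\varphi(x)+\mu)^+\le-\mu. \qquad\square
$$

The next result comprises Theorems 1 and 2 of Krieg et al.

**Theorem 1** *Under Assumption 1, the iterates of Algorithm 1 have an accumulation point. Every accumulation point $x^*$ lies in $M$ and has the following properties.*

1. *Let the iterates be global solutions. In the double variant, let some global solution of SIP satisfy Assumption 2. Then $x^*$ is a global solution of SIP. In the shifted variant, moreover, $f(x^k)\nearrow f(x^*)$.*
2. *Let the iterates be uniform local minimizers. In the double variant, let $x^*$ satisfy Assumption 2. Then $x^*$ is a local minimizer of SIP.*

*Proof* Existence and feasibility are Lemma 2. Let $x^k\to x^*$ along $K$. In part 1, take $\rho=\infty$ and let $\bar x$ minimize $f$ on the nonempty compact set $M$; in the double variant, choose it to satisfy Assumption 2. In part 2, let $\bar x=x^*$. In both parts it suffices to show $f(x^*)\le f(x)$ for every $x\in M$ sufficiently close to $\bar x$. Such an $x$ satisfies $\|x-x^*\|<\rho$.

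Put $z^k=x$ in the shifted variant and $z^k=R(x,\sigma_k)$ in the double variant. Then $z^k\to x$, and $z^k\in M_k$ for large $k$ by (2) and Lemma 3. Thus (3) gives $f(x^k)\le f(z^k)$ for large $k\in K$, and in the limit $f(x^*)\le f(x)$.

Finally, in the shifted variant $M_{k+1}\subseteq M_k$ by Lemma 1. For global solutions, $f(x^k)$ is therefore nondecreasing, and it tends to $f(x^*)$ because a subsequence does. □

### 3.2 Rate of convergence

Krieg et al. measure the smoothing and discretization errors at the current iterate by

$$
\tau_k=\max_{y\in Y}|g^k(x^k,y)-g(x^k,y)|,\qquad \delta_k=\max_{y\in Y}\,g^k(x^k,y)^+ .
$$

**Definition 2** A point $x^*\in M$ is a *local minimizer of order* $p\ge1$ if there is $\gamma>0$ such that

$$
\gamma\|x-x^*\|^p\le f(x)-f(x^*)\qquad\text{for all }x\in M\text{ near }x^*.
\tag{4}
$$

**Theorem 2** *Under Assumption 1, let the iterates be uniform local minimizers converging to $x^*$. Suppose that $x^*$ satisfies Assumption 2, that it is a local minimizer of order $p\ge1$, and that $f$ is Lipschitz continuous near $x^*$. Then there is $c>0$ such that, in either variant and for all large $k$,*

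$$
\|x^k-x^*\|\le c\,\eta_k^{1/p},\qquad\text{where}\quad \eta_k=\varphi(x^k)^++(\varphi(x^*)+\sigma_k)^+ .
\tag{5}
$$

*In particular, the following hold for all large $k$.*

1. *If $\varphi(x^*)<0$, then $x^k=x^*$.*
2. *In the shifted variant, $\|x^k-x^*\|\le c\,(\tau_k+\delta_k)^{1/p}$.*
3. *In the double variant, $\|x^k-x^*\|\le c\,(\sigma_k+\delta_k)^{1/p}$.*

*Proof* Apply Lemma 3 at $x^*$. Together with (2), it gives for large $k$

$$
u^k:=R(x^k,0)\in M,\qquad z^k:=R(x^*,\sigma_k)\in M_k,\qquad \|u^k-x^k\|+\|z^k-x^*\|=\|w\|\,\eta_k .
$$

Since $\eta_k\to0$, both $u^k$ and $z^k$ tend to $x^*$. So for large $k$, (3) gives $f(x^k)\le f(z^k)$, and (4) applies to $u^k$. With a Lipschitz constant $L$ of $f$ near $x^*$,

$$
\gamma\|u^k-x^*\|^p\ \le\ f(u^k)-f(x^*)\ \le\ \big[f(u^k)-f(x^k)\big]+\big[f(z^k)-f(x^*)\big]\ \le\ L\|w\|\,\eta_k .
$$

Hence $\|x^k-x^*\|\le\|w\|\eta_k+(L\|w\|\eta_k/\gamma)^{1/p}$. This proves (5), because $\eta_k\le\eta_k^{1/p}$ once $\eta_k\le1$.

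If $\varphi(x^*)<0$, then $\eta_k=0$ for large $k$. In the shifted variant, $\eta_k=\varphi(x^k)^+\le\tau_k+\delta_k$. In the double variant, $g\le g^k$ gives $\eta_k\le\delta_k+\sigma_k$. □

Parts 1 and 2 give the corresponding assertions of Theorem 3 of Krieg et al. For the double variant they also assert

$$
\|x^k-x^*\|\le c\,(\tau_k+\delta_k)^{1/p}\qquad\text{for all large }k,
\tag{6}
$$

whereas part 3 has $\sigma_k$ in place of $\tau_k$. In both variants, Theorem 2 implies the bound $c\,(\operatorname{err}(k)+\delta_k)^{1/p}$.

**Remark 1** The proof uses only that $\sigma_k$ is a nonnegative null sequence with $R(x^*,\sigma_k)\in M_k$ for large $k$. So $X$ may be replaced, in the definition of $\sigma_k$, by its intersection with any fixed closed ball around $x^*$. Likewise, for $\varphi(x^*)=0$ the same lines prove (6) whenever $x^*+\tau_kv/\beta\in M_k$ for large $k$. Step 2 of the original proof asserts the feasibility of this point, but $\tau_k$ need not bound the smoothing error there.

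## 4 An example on the smoothing error

The bound (6) can fail for the double variant, even for a convex problem with polynomial data whose approximations are solved globally.

**Example 1** Let $X=[0,1]^2$, $Y=[0,1]$, $N=1$, $p_1=2$ and

$$
f(x)=x_2-x_1+x_1^2,\qquad g_{11}=y^2-1+x_1-x_2,\qquad g_{12}=y^2-1-x_1-x_2 .
$$

The sets $P_1(x)$ are compact. On $X\times Y$ we have $g=g_{11}$, so $\varphi(x)=x_1-x_2$. For $x\in M$, the number $d=x_2-x_1$ lies in $[0,1]$, and

$$
\|x\|^2\le3x_1^2+2d^2\le3f(x).
$$

Thus $x^*=0$ is a global minimizer of order $2$, and $\varphi(x^*)=0$. It satisfies Assumption 2 with $v=(0,1)$, $\beta=1$ and $\varepsilon=\lambda_0=1/2$.

Run the double variant with $\dot Y_0=\{1\}$ and $t_k=-s_k=k+2$, updating in every iteration. The maximizer of $g(x,\cdot)$ is always $y=1$, so $\dot Y_k=\{1\}$. With $t=t_k$,

$$
g^k(x,y)=g(x,y)+h_t(x_1),\qquad h_t(a)=\tfrac1t\ln\big(1+e^{-2ta}\big).
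$$

It follows that $\delta_k=0$. Also $g^0((0,1),y)<0$ on $Y$, so the initial smoothed problem is feasible, as Krieg et al. require.

The constraint of $\mathrm{SIP}_k$ is $x_2-x_1\ge h_t(x_1)$. Hence $f(x)\ge x_1^2+h_t(x_1)$ on $M_k$, with equality exactly when the constraint is active. The strictly convex function $a\mapsto a^2+h_t(a)$ is minimized at the number $a_k\in(0,\frac12)$ determined by

$$
a_k\big(1+e^{2t_ka_k}\big)=1 .
\tag{7}
$$

Since $0<h_t(a_k)<\frac12$, the point $x^k=(a_k,\ a_k+h_t(a_k))$ lies in $X$. It is the unique global solution of $\mathrm{SIP}_k$.

Comparison with $a=0$ gives $a_k^2+h_t(a_k)\le(\ln2)/t_k$, so $x^k\to x^*$. All hypotheses of Theorem 3 of Krieg et al. therefore hold with $p=2$. Since $a_k\to0$, (7) forces $t_ka_k\to\infty$. It also gives

$$
\tau_k=h_t(a_k)\le\frac{e^{-2t_ka_k}}{t_k}=\frac{a_k}{(1-a_k)\,t_k}\le\frac{2a_k}{t_k}.
$$

Consequently

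$$
\frac{\|x^k-x^*\|^2}{\tau_k+\delta_k}\ \ge\ \frac{t_ka_k}{2}\ \longrightarrow\ \infty ,
$$

and (6) fails for every $c$.

In this example one set covers $Y$ alone. The printed bound is valid if some covering set does not do so and $|s_k|/t_k$ is bounded. The latter holds in the experiments of Krieg et al., where $s_k=-t_k$.

**Proposition 1** *Consider the double variant under the hypotheses of Theorem 2. Suppose that $Y\not\subseteq P_i(x^*)$ for some $i$, and that $|s_k|\le Ct_k$ for a constant $C$. Then $\sigma_k=O(\tau_k)$, and hence (6) holds for some $c>0$.*

*Proof* Choose $y\in Y\setminus P_i(x^*)$. Then $G_i(x^*,y)>0\ge g(x^*,y)$, so $s_k\,(G_i-g)(x^k,y)\to-\infty$. At $(x^k,y)$, the $l$-th term of the outer sum in (1) is at most $e^{s_kG_l}\le e^{s_kg}$. For large $k$, the $i$-th term is at most $\frac12e^{s_kg}$. Therefore

$$
\tau_k\ge-\frac1{|s_k|}\ln\Big(1-\frac1{2N}\Big)\ge\frac1{2N|s_k|},
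\qquad\text{while}\qquad
\sigma_k\le\operatorname{err}(k)\le\frac{\ln N+C\ln q}{|s_k|}. \qquad\square
$$

## 5 Conclusion

Once limit points are known to be feasible, the analysis of both variants rests on the inclusion (2) and the map $R$. Applying $R$ to a competitor gives optimality. Applying it to the iterate and to the limit gives the error bound. The only change to the statements of Krieg et al. (2022) concerns double smoothing, where Example 1 shows that the smoothing error cannot in general be measured at the current iterate alone.

## A Entropic smoothing functions: proof of Lemma 1

Fix $(x,y)$. For $b\in(0,\infty)^N$ and $r>0$, write $|b|_r=(\sum_ib_i^r)^{1/r}$. Definition (1) can be rewritten as

$$
e^{-\tilde g^{s,t}}=\big|(A_1^{-1},\dots,A_N^{-1})\big|_{|s|},
\qquad
A_i=\Big(\frac1q\sum_{j=1}^{p_i}e^{tg_{ij}}\Big)^{1/t}.
\tag{8}
$$

A sum of positive terms lies between its largest term and that term times the number of terms. Hence

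$$
q^{-1/t}e^{G_i}\le A_i\le e^{G_i}\qquad\text{and}\qquad \max_ib_i\le|b|_r\le N^{1/r}\max_ib_i .
$$

Inserting these in (8) gives $e^{-g}\le e^{-\tilde g^{s,t}}\le N^{1/|s|}q^{1/t}e^{-g}$, that is, $g-\operatorname{err}(s,t)\le\tilde g^{s,t}\le g$. Adding $\operatorname{err}(s,t)$ gives the bounds for $g^{s,t}$.

The number $A_i$ is the power mean of order $t$ of the $p_i$ numbers $e^{g_{ij}}$ and $q-p_i$ zeros. By Jensen's inequality it is nondecreasing in $t$. The quantity $|b|_r$ is nondecreasing in each $b_i$. It is nonincreasing in $r$, because after scaling to $|b|_r=1$ all $b_i$ are at most $1$. So (8) is nonincreasing in $t$ and in $|s|$, which proves the monotonicity. □
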